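\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fL}{\mathbf{L}}
\newcommand{\fM}{\mathbf{M}}
\newcommand{\fD}{\mathbf{D}}
\newcommand{\fQ}{\mathbf{Q}}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\fB}{\mathbf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
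\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{\intercal}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SC}{W}
\DeclareMathOperator{\MP}{MP}
\allowdisplaybreaks

\begin{document}

\title{\LARGE A L\'evy--Khintchine theorem for the spectra of large rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
We determine all limiting spectral distributions of rank correlation matrices for a random vector with independent continuous components, when the dimension $p$ and the sample size $n$ satisfy $p/n\to\gamma\in(0,\infty)$. The correlation coefficient may be any function of the relative ranks that is symmetric in the two variables. It may change with $n$, and no moment condition or U-statistic structure is assumed. Up to translation, the limits form a family indexed by triples of L\'evy--Khintchine type, and every triple occurs. We deduce necessary and sufficient conditions for the semicircle law and for the Marchenko--Pastur law; the latter can occur only with ratio $\gamma/q$ for an integer $q$. Dong, Han, and Yao (2026) obtained the semicircle law for a class of consistent rank correlations. We show that it holds for every such coefficient that is a U-statistic with a fixed consistent kernel, whereas consistency alone places no restriction on the limit.
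\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(X_{i,1},\ldots,X_{i,p})^\tp$, $i\in[n]:=\{1,\ldots,n\}$, of a $p$-dimensional random vector. Two assumptions are in force throughout the paper. The first is that
\begin{equation}\label{eq:null}
\text{the $p$ components are independent and have continuous distributions.}
\end{equation}
The second is that the dimension grows in proportion to the sample size:
\begin{equation}\label{eq:regime}
p/n\to\gamma\in(0,\infty)\qquad\text{as }n\to\infty.
\end{equation}

\subsection{Rank correlations}

Let $\cP_n$ be the permutation group of $[n]$, and let $R_j(i)$ be the rank of $X_{i,j}$ among $X_{1,j},\ldots,X_{n,j}$. By \eqref{eq:null}, $R_1,\ldots,R_p$ are independent and uniform on $\cP_n$. A rank statistic of the components $j$ and $k$ that ignores the numbering of the observations is a function of $R_jR_k^{-1}$. We therefore use the term {\it rank correlation} for any function
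\[
f:\cP_n\to\R\qquad\text{with}\qquad f(\sigma^{-1})=f(\sigma)\quad\text{for all }\sigma,
\]
the identity expressing symmetry in the two components. Spearman's rho, Kendall's tau, Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$, Bergsma--Dassios--Yanagimoto's $\tau^*$, and the symmetrized Chatterjee coefficient are examples. So are their $p$-values, their thresholded versions, and any combination of them.

The object of this paper is the symmetric matrix
\[
\fW(f):=\big[f(R_jR_k^{-1})\,\ind(j\ne k)\big]_{j,k\in[p]}.
\]
The zero diagonal costs no generality: putting a constant $c$ on the diagonal gives a rank-one perturbation of $\fW(f-c)$. Every affine normalization of a rank correlation matrix is thus covered. We write $F^{\fA}$ for the empirical spectral distribution (ESD) of a symmetric matrix $\fA$. A probability measure $\mu$ is a {\it limiting spectral distribution} (LSD) if $F^{\fW(f_n)}\Rightarrow\mu$ almost surely for some sequence of rank correlations $f_n$, where $\Rightarrow$ stands for weak convergence.

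\subsection{Motivation}

The Spearman and Kendall matrices have Marchenko--Pastur (MP) limits \citep{BZ,BLR}, as does a wider class of U-statistic correlations \citep{BGE}. \citet{DHY25} found a semicircle limit for Chatterjee's coefficient. \citet{DHY26} then proved the semicircle law for degenerate rank U-statistics whose second-order projection has a product form, a class that contains $D$, $R$, and $\tau^*$. They ask which statistically meaningful matrices escape the MP law under \eqref{eq:regime}. In \citet[Section~2.1]{DHY25} they also suggest that consistency against all forms of dependence, together with the rank structure, may be what produces the semicircle.

Each of these theorems starts from an explicit formula for the statistic. They do not say which other limits exist, or which property of a statistic decides its limit. Results for neighboring models suggest that the answer should be rich. Inner-product kernel matrices give free convolutions of the MP and semicircle laws \citep{CS,LY}. Heavy-tailed Pearson matrices give the laws of \citet{HY}, and exact conditions for the MP law of Pearson matrices are due to \citet{DY} and \citet{DH}. Symmetric matrices with independent entries from a triangular array give laws indexed by a variance and a L\'evy measure \citep{Zak,Male,Jung}.

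We answer both questions for all rank correlations under \eqref{eq:null} and \eqref{eq:regime}.

\subsection{Our results}

Let $\sigma$ be uniform on $\cP_n$. The main finding is that the LSD depends on $f_n$ only through the conditional laws of $f_n(\sigma)$ given {\it one} value $\sigma(s)=r$ and the parity $\sgn\sigma$. Theorem~\ref{thm:main} turns this into a classification in the manner of the L\'evy--Khintchine theorem. It gives a criterion for tightness, a criterion for convergence, and the complete list of limits. Theorems~\ref{thm:sc} and~\ref{thm:mp} then identify exactly the rank correlations that lead to the semicircle and MP laws. None of the three theorems assumes anything about the moments or the form of $f_n$.

Some consequences can be stated at once. For a nonconstant rank correlation $T_n$, consider its standardization and the Lindeberg condition,
\begin{equation}\label{eq:lind}
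f_n:=\frac{T_n-\E T_n}{\sqrt{n\var T_n}},\qquad n\E\big[f_n^2\ind(|f_n|>\delta)\big]\to0\quad\text{for all }\delta>0.
\end{equation}
A {\it simple linear rank statistic} is a function $S(\sigma)=\sum_i x(\sigma(i))\,y(i)$ with scores $x,y\in\R^n$. Put
\[
\alpha(f):=\sup_{S\ne0}\frac{|\E[fS]|}{(\E f^2\,\E S^2)^{1/2}},
\]
and let $\SC(\vartheta)$ be the semicircle law on $[-\vartheta,\vartheta]$.

\begin{cor}\label{cor:sc}
Assume \eqref{eq:null}--\eqref{eq:lind}. Then $F^{\fW(f_n)}\Rightarrow\SC(2\sqrt\gamma)$ almost surely if and only if $\alpha(f_n)\to0$ and $\alpha(\sgn\cdot f_n)\to0$.
\end{cor}

The second condition only excludes statistics that respond to the parity of $\sigma$. Apart from it, the semicircle law holds exactly when the coefficient is asymptotically uncorrelated with every simple linear rank statistic. This clarifies the role of consistency. As in \citet{DHY26}, a kernel is called {\it consistent} if, among absolutely continuous bivariate laws, its expectation vanishes exactly under independence.

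\begin{cor}\label{cor:cons}
Assume \eqref{eq:null} and \eqref{eq:regime}, and let $f_n$ be the standardization of a rank correlation $T_n$. Then $F^{\fW(f_n)}\Rightarrow\SC(2\sqrt\gamma)$ almost surely in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $T_n$ is a U-statistic with a fixed rank-based kernel that is consistent, or that is degenerate and not almost surely constant under independence.
\item Condition \eqref{eq:lind} holds, $\alpha(\sgn\cdot f_n)\to0$, and for each $n$ the expectation of $T_n$ is minimized, among absolutely continuous bivariate laws, under independence.
\end{enumerate}
On the other hand, for every LSD $\mu$ there are rank correlations $T_n$ and constants $b_n$ such that $F^{\fW(b_nT_n)}\Rightarrow\mu$ almost surely and $\max_\sigma|T_n(\sigma)-D_n(\sigma)|\to0$, where $D_n$ is Hoeffding's statistic.
\end{cor}

Case (i) removes the product and eigenfunction assumptions of \citet{DHY26}. The last assertion shows that consistent estimators of Hoeffding's $D$ already produce every possible limit. The next examples indicate how varied these limits are.

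\begin{cor}\label{cor:ex}
Under \eqref{eq:null} and \eqref{eq:regime}, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item {\bf Ulam's coefficient.} If $f_n$ is the standardized length of the longest increasing subsequence, then $F^{\fW(f_n)}\Rightarrow\SC(2\sqrt\gamma)$.
\item {\bf Spearman's footrule.} If $f_n(\sigma)=1-3(n^2-1)^{-1}\sum_i|\sigma(i)-i|$, the LSD has mean zero and free cumulants $\gamma^{k-1}\sum_{j\ge1}\{6/(\pi j)^2\}^k$, $k\ge2$.
\item {\bf Correlation networks.} If $f_n=\ind_{A_n}$ with $A_n=A_n^{-1}$, $n\P(A_n)\to c$, and $\max_{r,s}\P(A_n\mid\sigma(s)=r)\to0$, the LSD is that of the Erd\H{o}s--R\'enyi graph with mean degree $c\gamma$.
\item {\bf Concomitants of the minima.} If $f_n(\sigma)=u(\sigma(1))+u(\sigma^{-1}(1))$ with $u(i)=\sqrt{2/n}\cos\{\pi(i-\frac12)/n\}$, the LSD exists and has unbounded support, although all entries are $O(n^{-1/2})$.
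\end{enumerate}
\end{cor}

\section{Main results}\label{sec:main}

Let $\P^\pm$ be the law of $\sigma$ given $\sgn\sigma=\pm1$, and let $\P^\pm_{rs}$ be its law given in addition $\sigma(s)=r$. The corresponding expectations are $\E^\pm$ and $\E^\pm_{rs}$. We truncate with
\[
h_K(y):=\max\{-K,\min(y,K)\},\qquad h:=h_1,
\]
so that $h(y)^2=\min(y^2,1)$. For two constants $c^\pm$, the function $c^{\sgn}$ equals $c^+$ on even and $c^-$ on odd permutations.

\begin{definition}[Linear parts]
For $f:\cP_n\to\R$, define the $n\times n$ matrices
\[
\fL^\pm_f(r,s):=\E^\pm_{rs}f-\E^\pm f.
\]
For an $n\times n$ matrix $\fM$, let $\fM^\circ$ be obtained by centering its rows and columns, and put $\ell_{\fM}(\sigma):=\sum_s\fM^\circ(\sigma(s),s)$.
\end{definition}

The matrices $\fL_f^\pm$ have zero row and column sums, and they are symmetric when $f$ is a rank correlation.

\begin{definition}[Triple]
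Let $I:=\Z\setminus\{0\}$. A {\it triple} $\theta=(a,\Pi,\nu)$ consists of a number $a\ge0$, a measure $\Pi$ on $\R\setminus\{0\}$, and probability measures $\nu^\pm_{rs}=\nu^\pm_{sr}$ on $\R$, $r,s\in I$, such that $\nu_{rs}^\pm$ is a point mass whenever $\min(r,s)<0$, and
\[
\int h^2\,d\Pi+\sum_\pm\sum_{r,s\in I}\int h^2\,d\nu^\pm_{rs}<\infty .
\]
Let $\Lambda^\pm(r,s)$ be $\int h\,d\nu^\pm_{rs}$ if $r,s>0$, and the location of the point mass otherwise. The total small-jump variance and the total L\'evy measure on $\R\setminus\{0\}$ are
\[
b_\theta:=a+\frac12\sum_\pm\sum_{\min(r,s)<0}\Lambda^\pm(r,s)^2,\qquad
\rho_\theta:=\Pi+\frac12\sum_\pm\sum_{r,s>0}\nu^\pm_{rs}.
\]
\end{definition}

\begin{definition}[Convergence to a triple]\label{def:conv}
A sequence of rank correlations $g_n$ {\it has triple} $\theta$ if the following conditions hold for both signs.
\begin{enumerate}[label=(C\arabic*)]
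\item $\sqrt n\,\E^\pm h(g_n)\to0$.
\item The finite measures $nh(y)^2\,\P(g_n\in dy)$ converge weakly to $b_\theta\delta_0+h^2\rho_\theta$.
\item For fixed $r,s>0$, the law of $g_n$ under $\P^\pm_{rs}$ converges weakly to $\nu^\pm_{rs}$. Moreover,
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\max_{\max(r,s)>d}\E^\pm_{rs}h(g_n)^2=0 .
\]
\item There are vectors $u_r=u_{r,n}\in\R^n$, $r\in I$, with $u_r^\tp u_s\to\ind(r=s)$, such that $u_r$ is the $r$th coordinate vector for $r>0$, $\|u_r\|_\infty\to0$ for $r<0$, and
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\Big\|\fL^\pm_{h(g_n)}-\sum_{|r|,|s|\le d}\Lambda^\pm(r,s)\,u_ru_s^\tp\Big\|_{\op}=0 .
\]
\end{enumerate}
\end{definition}

\begin{remark}
The model behind these definitions is the randomized statistic
\begin{equation}\label{eq:model}
T(\sigma)=Z+\sum_{r,s}Y_{rs}\sum_{i=1}^nu_r(\sigma(i))\,u_s(i),\qquad Y_{rs}\sim\nu_{rs}^{\sgn\sigma}.
\end{equation}
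Here $Z$ is noise such that a sum of $n$ copies has Gaussian variance $a$ and L\'evy measure $\Pi$; it contributes a matrix with independent entries. Negative indices label spread-out scores, as in Spearman's rho. Positive indices label individual ranks: for $r,s>0$, the inner sum indicates that one observation has rank $r$ in one component and rank $s$ in the other.
\end{remark}

We next describe the limits. Take a partition of the vertices of the $k$-cycle in which no two neighbors share a class, and merge the vertices of each class. The result is a connected loopless multigraph with even degrees. Let $\cH_k$ be the list of these multigraphs, one for each partition, with $\cH_1$ empty. A {\it block} of a multigraph is a maximal connected subgraph without a cut vertex. For a block $B$, we write $V(B)$ for its vertex set and $m_{uv}$ for the number of edges between $u$ and $v$. Degrees count multiplicities, and $\prod_{uv}$ runs over unordered adjacent pairs.

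\begin{definition}[The law $\mu_\theta$]\label{def:law}
Fix $K\ge1$. Let $\Lambda^\pm_{K,m}(r,s)$ be $\int h_K^m\,d\nu^\pm_{rs}$ if $r,s>0$, and $\Lambda^\pm(r,s)^m$ otherwise. If $B$ has two vertices and $m$ edges, put
\[
w_{\theta,K}(B):=b_\theta\ind(m=2)+\int h_K^m\,d\rho_\theta .
\]
If $B$ has at least three vertices, put
\[
w_{\theta,K}(B):=\E_\eps\sum_{r}\prod_{uv}\Lambda^{\eps_u\eps_v}_{K,m_{uv}}(r_u,r_v),
\]
where the $\eps_u$ are independent uniform signs and $r$ ranges over the elements of $I^{V(B)}$ with $r_u>0$ at every vertex of degree greater than two in $B$. Define $\mu_{\theta,K}$ by
\begin{equation}\label{eq:mu}
\int x^k\,\mu_{\theta,K}(dx)=\sum_{H\in\cH_k}\ \prod_{B\text{ block of }H}\gamma^{|V(B)|-1}w_{\theta,K}(B),\qquad k\ge1,
\end{equation}
and let $\mu_\theta$ be the weak limit of $\mu_{\theta,K}$ as $K\to\infty$.
\end{definition}

The proof of the next theorem shows that $\mu_{\theta,K}$ and $\mu_\theta$ are well-defined probability measures. To {\it relabel} a rank correlation $f$ means to replace it by $\sigma\mapsto f(\pi\sigma\pi^{-1})$ for some $\pi\in\cP_n$. This does not change the law of $\fW(f)$.

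\begin{thm}\label{thm:main}
Assume \eqref{eq:null} and \eqref{eq:regime}, and let $f_n$ be arbitrary rank correlations.
\begin{enumerate}[label=(\roman*)]
\item The sequence $\E F^{\fW(f_n)}$ is tight if and only if there are constants $c_n^\pm$, with $c_n^+$ bounded, such that $g_n=f_n-c_n^{\sgn}$ satisfies
\begin{equation}\label{eq:tight}
\sup_n n\E h(g_n)^2<\infty,\qquad\lim_{K\to\infty}\limsup_{n\to\infty}n\P(|g_n|>K)=0 .
\end{equation}
\item In that case the constants can be chosen so that every subsequence has a further subsequence along which $c_n^+$ converges and $g_n$, after relabeling, has a triple.
\item If $g_n=f_n-c_n^{\sgn}$ has triple $\theta$ and $c_n^+\to c$, then $F^{\fW(f_n)}$ converges weakly almost surely to $\mu_\theta$ translated by $-c$. The same holds along subsequences.
\item Every triple is the triple of some sequence of rank correlations.
\end{enumerate}
Consequently, the LSDs of rank correlation matrices are exactly the translates of the laws $\mu_\theta$.
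\end{thm}

Different triples can give the same law, as one sees by permuting the positive indices. The next proposition describes $\mu_\theta$ when there are no jumps and no individual rank matters. Write
\begin{equation}\label{eq:Lambda}
\Lambda:=\tfrac12(\Lambda^++\Lambda^-)\oplus\tfrac12(\Lambda^+-\Lambda^-),
\end{equation}
which is a symmetric Hilbert--Schmidt operator.

\begin{proposition}\label{prop:free}
If $\rho_\theta=0$ and $\Lambda^\pm(r,s)=0$ whenever $r>0$, then $\mu_\theta$ has free cumulants $\kappa_1=0$, $\kappa_2=\gamma b_\theta$, and $\kappa_k=\gamma^{k-1}\tr\Lambda^k$ for $k\ge3$.
\end{proposition}

We can now describe the domains of attraction of the two classical laws.

\begin{thm}\label{thm:sc}
Assume \eqref{eq:null} and \eqref{eq:regime}, and let $\vartheta>0$. Rank correlations $f_n$ satisfy $F^{\fW(f_n)}\Rightarrow\SC(\vartheta)$ almost surely if and only if there are constants $c_n^\pm$ with $c_n^+\to0$ such that $g_n=f_n-c_n^{\sgn}$ satisfies, for all $\delta>0$,
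\[
\sqrt n\,\E^\pm h(g_n)\to0,\quad n\E h(g_n)^2\to\frac{\vartheta^2}{4\gamma},\quad n\P(|g_n|>\delta)\to0,\quad\big\|\fL^\pm_{h(g_n)}\big\|_{\op}\to0 .
\]
\end{thm}

For $y>0$ and $\beta\ne0$, let $\MP(y,\beta)$ be the law of $\beta(X-1)$, where $X$ has the MP law with ratio $y$ and mean one. Its free cumulants are $\beta^ky^{k-1}$, $k\ge2$.

\begin{thm}\label{thm:mp}
Assume \eqref{eq:null} and \eqref{eq:regime}. Rank correlations $f_n$ satisfy $F^{\fW(f_n)}\Rightarrow\MP(y,\beta)$ almost surely if and only if $q:=\gamma/y$ is an integer and
\begin{equation}\label{eq:mpcond}
n\E\,h\Big(f_n-c_n^{\sgn}-\frac\beta q\big(\ell_{\fQ_0}+\sgn\cdot\,\ell_{\fQ_1}\big)\Big)^2\to0
\end{equation}
for some constants $c_n^\pm$ with $c_n^+\to0$ and some orthogonal projections $\fQ_0,\fQ_1$ of $\R^n$ that annihilate the constant vector, have ranks adding up to $q$ for large $n$, and have diagonal entries tending to zero uniformly.
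\end{thm}

Parity aside, the MP law therefore arises only when the statistic is asymptotically an equally weighted sum of $q$ Pearson correlations of orthogonal scores. Spearman's rho and Kendall's tau correspond to $q=1$.

\section{Proof of main results}

For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\|\cdot\|_{\Fr}$ its norm, $\|\cdot\|_\infty$ the largest modulus of an entry, and $\circ$ the entrywise product. For vectors, $\|\cdot\|$ is the Euclidean norm. Functions and matrices are sequences indexed by $n$, and $n$ is taken to be large. Constants $C$ do not depend on $n$.

Three elementary facts will be used repeatedly. First, for independent uniform elements $\sigma_u$ of a finite group, the ratios $\sigma_u\sigma_v^{-1}$ along the edges of a forest are independent and uniform, even given one $\sigma_u$ in each tree; compare \citet[Proposition~2.2]{DHY25}. Second, changing one $R_j$ changes $\fW(f)$ by rank at most two. By Lemma~\ref{lem:pert}, the bounded differences inequality, and the Borel--Cantelli lemma, almost sure convergence of the ESD to a given law is equivalent to convergence of its expectation. Third, by Lemma~\ref{lem:pert},
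\begin{equation}\label{eq:rank}
\sup_x\big|\E F^{\fW(f)}(x)-\E F^{\fW(g)}(x)\big|\le p\,\P(f\ne g),
\end{equation}
while $\fW(g+c^{\sgn})$ differs from $\fW(g)-c^+\mathbf I_p$ by a matrix of rank at most two.

\subsection{A proof outline}

After truncation, the moments of the ESD are sums of graph integrals $n^{|V|-1}\E\prod_{uv}g(R_uR_v^{-1})^{m_{uv}}$. A general $g$ has no Hoeffding decomposition of bounded order, and its values may be spread over all scales between $n^{-1/2}$ and $1$. Graphs of every shape can then contribute to the limit.

What makes the integrals computable is that all edge cuts of these graphs have even size. A $4$-edge-connected graph contains two edge-disjoint spanning trees. The Cauchy--Schwarz inequality along the two trees shows that only entries of order one matter. We prove that such entries can fill a block only when a single observation takes an exceptional rank in every component of the block. Given that observation, the entries behave independently. Any other graph has a cut of size two, which can be removed by a convolution on the group. Convolution erases all but the linear part of a function, because the remaining irreducible representations have dimension at least of order $n^2$. An induction over cuts gives the moment formula of Proposition~\ref{prop:moment}, and the classification follows by compactness.

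Some of the ingredients have well-known sources. The use of representation dimensions to control convolutions follows \citet{Gowers} and \citet{BNP}. Fourier analysis of rank statistics goes back to \citet{Diaconis} and was developed for pattern statistics by \citet{EZ}. That the linear part of a sparse function on $\cP_n$ comes from a few events $\{\sigma(s)=r\}$ is in the spirit of \citet{EFF}. Graph-indexed moment formulas of our type appear for independent entries in \citet{Zak} and \citet{Male}. Our use of the first four moments to single out the two classical laws parallels \citet{KNPS} and \citet{NP}.

\subsection{Technical preparation: a moment formula}\label{sec:prep}

We first work on the alternating group $\cA_n$, with $\sigma$ uniform on $\cA_n$. For $f:\cA_n\to\R$, put $\fL_f(r,s):=\E[f\mid\sigma(s)=r]-\E f$. Any $n-2$ values of $\sigma$ have the same joint law as on $\cP_n$, and direct calculation gives
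\begin{equation}\label{eq:lin}
n\E[f\ell_{\fM}]=\langle\fL_f,\fM\rangle,\qquad\E\ell_{\fM}^2=\frac{\|\fM^\circ\|_{\Fr}^2}{n-1},\qquad\|\fL_f\|_{\Fr}^2\le\frac{n^2}{n-1}\E f^2 .
\end{equation}
In particular $\fL_{\ell_{\fM}}=\frac n{n-1}\fM^\circ$, and the decomposition
\[
f=\E f+\frac{n-1}{n}\,\ell_{\fL_f}+f^\sharp,
\]
which defines $f^\sharp$, is orthogonal. Multiplication by a transposition maps the odd permutations onto $\cA_n$ and only exchanges two rows of the matrices involved. Hence \eqref{eq:lin} and Lemma~\ref{lem:local} below apply equally to $\E^\pm$ and $\fL^\pm$.

\begin{definition}
A function $f$ is {\it admissible} if $\|f\|_\infty+n\E f^2+n|\E f|=O(1)$, and {\it sparse} if $\|f\|_\infty+n\E|f|=O(1)$. A matrix $\fM$ with $\|\fM\|_{\Fr}=O(1)$ is {\it localized} if $\langle\fM,\fD\rangle\to0$ whenever $\|\fD\|_{\Fr}=O(1)$ and $\|\fD\|_\infty\to0$.
\end{definition}

Sparse functions are admissible, and a product of two or more admissible functions is sparse. Localized matrices form a vector space that contains all matrices with $\sum_{r,s}|\fM(r,s)|=O(1)$. Taking $\fD=\fM$ shows that
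\begin{equation}\label{eq:upgrade}
\fM\text{ localized and }\|\fM\|_\infty\to0\quad\Longrightarrow\quad\|\fM\|_{\Fr}\to0 .
\end{equation}

\begin{lem}\label{lem:contract}
Attach a matrix $\fM_e$ to each edge $e$ of a fixed loopless multigraph with all degrees at least two, its two indices being the labels $r_v$ of the endpoints. Let $u$ be a vertex, corresponding to the rows of the matrices at $u$, and let $J$ be a set of labels. Then
\begin{equation}\label{eq:contract}
\sum_{r:\,r_u\in J}\ \prod_{e=vv'}|\fM_e(r_v,r_{v'})|\le\prod_{e\not\ni u}\|\fM_e\|_{\Fr}\sum_{t\in J}\prod_{e\ni u}\|\fM_e(t,\cdot)\|\le\prod_e\|\fM_e\|_{\Fr}.
\end{equation}
Suppose that all Frobenius norms are $O(1)$ and that $\max_{t\in J}\|\fM_e(t,\cdot)\|\to0$ for some $e\ni u$. If $u$ has degree at least three, or if this $\fM_e$ is localized, then the left side tends to zero.
\end{lem}

\begin{lem}\label{lem:local}
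We have $n\E\ell_{\fM}^4\le C(\|\fM\|_\infty^2\|\fM\|_{\Fr}^2+n^{-1}\|\fM\|_{\Fr}^4)$. If $f$ is sparse, then $\fL_f$ is localized.
\end{lem}

The next lemma gives the rules for edges in series and in parallel. Write $(f*g)(\sigma):=\E_\pi[f(\sigma\pi^{-1})g(\pi)]$ with $\pi$ uniform on the group.

\begin{lem}\label{lem:sp}
Let $f$ and $g$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item The function $\psi=nf*g$ is admissible, $\fL_\psi=\fL_f\fL_g$, and $n\E(\psi^\sharp)^2\to0$.
\item If $n\E(g^\sharp)^2\to0$, then $n\E[fg]=\langle\fL_f,\fL_g\rangle+o(1)$ and $\|\fL_{fg}-\fL_f\circ\fL_g\|_{\Fr}\to0$.
\end{enumerate}
\end{lem}

Now let $H$ be a fixed connected loopless multigraph on a vertex set $V$, and let $\sigma_u$, $u\in V$, be independent and uniform on $\cA_n$. Each edge $e$, with ordered endpoints $(u,v)$, carries a factor $f_e(\sigma_u\sigma_v^{-1})$. Let $F_{uv}(\sigma_u\sigma_v^{-1})$ be the product of the factors of all edges between $u$ and $v$, so that $\fL_{F_{vu}}=\fL_{F_{uv}}^\tp$. Define
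\[
\tau(H):=n^{|V|-1}\,\E\prod_{uv}F_{uv}(\sigma_u\sigma_v^{-1}).
\]
For a block $B$, define
\[
\omega(B):=\begin{cases}n\E F_{uv},&V(B)=\{u,v\},\\[0.3em]
\sum_{r\in[n]^{V(B)}}\prod_{uv}\fL_{F_{uv}}(r_u,r_v),&|V(B)|\ge3 .\end{cases}
\]
For admissible $f_e$, these weights are bounded by \eqref{eq:lin} and \eqref{eq:contract}. The following is the central estimate of the paper.

\begin{proposition}\label{prop:graph}
If all degrees of $H$ are even and all $f_e$ are admissible, then
\[
\tau(H)=\prod_{B\text{ block of }H}\omega(B)+o(1).
\]
\end{proposition}

Returning to $\cP_n$, we obtain the moments of the ESD.

\begin{proposition}\label{prop:moment}
Let $g$ be a rank correlation with $\|g\|_\infty+n\E g^2+n|\E^\pm g|=O(1)$. Then, for each $k$,
\[
\frac1p\,\E\tr\fW(g)^k=\sum_{H\in\cH_k}\ \prod_{B\text{ block of }H}\gamma^{|V(B)|-1}w_n(B)+o(1).
\]
Here $w_n(B):=n\E g^m$ if $B$ has two vertices and $m$ edges, and otherwise
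\[
w_n(B):=\E_\eps\sum_{r\in[n]^{V(B)}}\prod_{uv}\fL^{\eps_u\eps_v}_{g^{m_{uv}}}(r_u,r_v).
\]
In particular, each moment is bounded in $n$.
\end{proposition}

The last lemma shows that large entries always leave a trace in the spectrum.

\begin{lem}\label{lem:large}
Let $g$ be a rank correlation with $n\E h(g)^2\le A$. There is $c=c(A,\gamma)>0$ such that, for large $n$ and all $K\ge1$, the measure $\E F^{\fW(g)}$ gives mass at least $cn\P(|g|>K)$ to each of $[K-\frac12,\infty)$ and $(-\infty,-K+\frac12]$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

We start with a remark on centering. Under \eqref{eq:tight}, the function $c\mapsto\E^\pm h(g_n-c)$ is $O(n^{-1/2})$ at zero and has slope at most $-1/2$ on $[-1/2,1/2]$. Subtracting constants of size at most $2|\E^\pm h(g_n)|$ on the two parity classes therefore achieves
\begin{equation}\label{eq:center}
\E^\pm h(g_n)=0
\end{equation}
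and preserves \eqref{eq:tight}. If $g_n$ has a triple, then (C2) implies \eqref{eq:tight} and (C1) makes these constants $o(n^{-1/2})$. Conditions (C2) and (C3) are then unaffected, and so is (C4) by \eqref{eq:lin}.

\paragraph{Step 1: tightness, part (i).}
Under \eqref{eq:tight}, the measure $\E F^{\fW(h_K(g_n))}$ has second moment $O(K^2)$. By \eqref{eq:rank}, $\E F^{\fW(g_n)}$ is tight. This proves sufficiency.

Conversely, suppose that $\E F^{\fW(f_n)}$ is tight, and let $c_n^\pm$ be medians of $f_n$ under $\P^\pm$. Assume that $n\E h(g_n)^2\to\infty$ along a subsequence. By continuity there are $t_n>1$ such that $\tilde g=g_n/t_n$ satisfies $n\E h(\tilde g)^2=1$. Since $h(y/t)^2\ge h(y)^2/t^2$ for $t\ge1$, we have $t_n\to\infty$. Hence suitable translates of $\E F^{\fW(\tilde g)}$ converge to $\delta_0$, and Lemma~\ref{lem:large} forces $n\P(|\tilde g|>1)\to0$.

Put $\hat g=h(\tilde g)-\E^{\sgn}h(\tilde g)$. By \eqref{eq:rank}, translates of $\E F^{\fW(\hat g)}$ also converge to $\delta_0$. As zero is a median of $h(\tilde g)$ on each parity class, the Cauchy--Schwarz inequality gives $\{\E^\pm h(\tilde g)\}^2\le\frac12\E^\pm h(\tilde g)^2$, and so $n\E\hat g^2\ge1/2$. Thus $\E F^{\fW(\hat g)}$ has mean zero and variance at least $\gamma/2-o(1)$. Its fourth moment is bounded by Proposition~\ref{prop:moment}. Such measures cannot concentrate near one point, a contradiction.

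This proves the first half of \eqref{eq:tight}. The second half follows from Lemma~\ref{lem:large}, because the two half-lines there are at distance $2K-1$. Finally, both $\E F^{\fW(f_n)}$ and $\E F^{\fW(g_n)}$ are now tight, so $c_n^+$ is bounded.

\paragraph{Step 2: extraction of a triple, part (ii).}
We show that any $g=g_n$ satisfying \eqref{eq:tight} and (C1) has a triple along a subsequence, after relabeling. By \eqref{eq:center}, this suffices. We pass to subsequences freely. Write $\fL^\pm=\fL^\pm_{h(g)}$, and relabel so that
\[
\sum_\pm\big\{\|\fL^\pm(t,\cdot)\|^2+\|\fL^\pm_{h(g)^2}(t,\cdot)\|^2\big\}
\]
is nonincreasing in $t$. By \eqref{eq:lin}, this quantity is then at most $C/t$. As the matrices are symmetric, the second half of (C3) follows. Since $\P^\pm_{rs}\le2n\P$, the conditional laws in (C3) are tight, and we may assume that they converge. This defines $\nu^\pm_{rs}$ for $r,s>0$.

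Order the eigenvalues of $\fL^\pm$ by decreasing modulus, so that the $j$th is $O(j^{-1/2})$. We may assume that each eigenvalue, and each coordinate of a corresponding unit eigenvector, converges. If an eigenvalue has a nonzero limit, the eigenvalue equation shows that its eigenvector satisfies $|x(t)|\le C't^{-1/2}$, with $C'$ depending on the eigenvalue. Hence $x=x^\infty+x'$, where $x^\infty$ is the restriction to $[n]$ of a fixed square-summable sequence and $\|x'\|_\infty\to0$.

List all these $x'$ together with the orthonormal vectors
\begin{equation}\label{eq:cos}
i\mapsto\sqrt{2/n}\,\cos\{\pi j(i-\tfrac12)/n\},\qquad j=1,2,\ldots,
\end{equation}
and assume that all inner products in the list converge. Apply the Gram--Schmidt procedure for the limiting inner product, discarding any vector whose residual has limiting norm zero. This yields $u_{-1},u_{-2},\ldots$ as in (C4); the vectors \eqref{eq:cos} ensure that there are infinitely many. Each eigenvector $x$ above is approximated by the span of $\{u_r:|r|\le d\}$, as first $n$ and then $d$ tends to infinity. With $\mathbf U_d=\sum_{|r|\le d}u_ru_r^\tp$, we conclude that
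\[
\lim_{d\to\infty}\limsup_{n\to\infty}\|\fL^\pm-\mathbf U_d\fL^\pm\mathbf U_d\|_{\op}=0 .
\]
Define $\Lambda^\pm(r,s):=\lim u_r^\tp\fL^\pm u_s$. These numbers are square summable by Bessel's inequality, and they equal $\int h\,d\nu^\pm_{rs}$ for $r,s>0$. They define the remaining $\nu_{rs}^\pm$, and (C4) holds.

By \eqref{eq:tight}, we may assume that the measures in (C2) converge to some $b\delta_0+h^2\rho$. It remains to write $b=b_\theta$ and $\rho=\rho_\theta$ with $a\ge0$ and $\Pi\ge0$. Let $\phi\ge0$ be bounded, continuous, and zero near the origin. Two distinct events $\{\sigma(s)=r\}$ intersect with probability $O(n^{-2})$, so for each fixed $d$,
\[
n\E\phi(g)\ge\frac12\sum_\pm\sum_{r,s\in[d]}\E^\pm_{rs}\phi(g)-O(n^{-1}).
\]
Hence $\Pi:=\rho-\frac12\sum_\pm\sum_{r,s>0}\nu^\pm_{rs}$ is nonnegative on $\R\setminus\{0\}$, and the required summability holds.

For $\delta<1$, take a continuous $\chi$ with $\chi(y)=y$ near zero and $|\chi(y)|\le|y|\ind(|y|\le\delta)$. The function $(h-\chi)(g)$ is sparse, and $\|u_ru_s^\tp\|_\infty\to0$ when $\min(r,s)<0$. For such $r,s$, Lemma~\ref{lem:local} gives $u_r^\tp\fL^\pm_{\chi(g)}u_s\to\Lambda^\pm(r,s)$. By Bessel's inequality and \eqref{eq:lin},
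\[
\frac12\sum_\pm\sum_{\min(r,s)<0}\Lambda^\pm(r,s)^2\le\limsup_{n\to\infty}n\E\chi(g)^2\le b+\int_{|y|\le\delta}h^2\,d\rho .
\]
Letting $\delta\to0$ shows that $a\ge0$.

\paragraph{Step 3: convergence, part (iii).}
It suffices to prove $\E F^{\fW(g)}\Rightarrow\mu_\theta$, and we may assume \eqref{eq:center}. Fix $K\ge1$. Since $|\E^\pm h_K(g)|\le2K\P(|g|>1)$, Proposition~\ref{prop:moment} applies to $h_K(g)$. We claim that its weights satisfy
\begin{equation}\label{eq:wconv}
w_n(B)\to w_{\theta,K}(B).
\end{equation}
For blocks with two vertices this is (C2).

Let $\phi$ be continuous with $|\phi|\le Ch^2$. Then $\phi(g)$ is sparse. By (C3), the matrix $\fL^\pm_{\phi(g)}$, padded with zeros, converges uniformly to the absolutely summable matrix $(\int\phi\,d\nu^\pm_{rs})_{r,s>0}$. By Lemma~\ref{lem:local} and \eqref{eq:upgrade}, it converges in Frobenius norm. This applies to $\phi=h_K^m$ for $m\ge2$. It also applies to $\phi=h_K-h$, which shows that (C4) holds with $h_K$ and $\Lambda^\pm_{K,1}$ in place of $h$ and $\Lambda^\pm$.

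The latter has three consequences for the matrices $\fL^\pm_{h_K(g)}$. Each fixed entry of a product of them converges to the same entry of the corresponding product of the $\Lambda_{K,1}^\pm$. The trace of a product of at least three of them converges likewise, since two factors can be bounded in Frobenius norm and the others in operator norm. Finally,
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\max_{t>d}\|\fL^\pm_{h_K(g)}(t,\cdot)\|=0 .
\]

The statement about traces proves \eqref{eq:wconv} for cycles. For any other block with at least three vertices, let $V_0$ be the set of vertices of degree greater than two. Each $u\in V_0$ has at least three neighbors or lies on a multiple edge. Apply \eqref{eq:contract} to the underlying simple graph. It shows that the terms with $r_u>d$ for some $u\in V_0$ are negligible as first $n$ and then $d$ tends to infinity. The other vertices lie on paths of single edges between vertices of $V_0$. For fixed $(r_u)_{u\in V_0}$, summing over their labels gives entries of matrix products, which converge. The series defining $w_{\theta,K}(B)$ converges absolutely by \eqref{eq:contract}, and \eqref{eq:wconv} follows.

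Again by \eqref{eq:contract}, a block with $j$ edges has $|w_{\theta,K}(B)|\le C^j$, where $C=C(\theta,K)$. Since $|\cH_k|\le k^k$, the right side of \eqref{eq:mu} is at most $(Ck)^k$ in modulus, and Carleman's condition holds. So $\mu_{\theta,K}$ is well defined and $\E F^{\fW(h_K(g))}\Rightarrow\mu_{\theta,K}$. By \eqref{eq:rank} and \eqref{eq:tight}, the laws $\mu_{\theta,K}$ are Cauchy in the L\'evy metric as $K\to\infty$, and $\E F^{\fW(g)}$ converges to their limit $\mu_\theta$.

\paragraph{Step 4: realization, part (iv).}
Suppose first that $\Pi$ has finite mass $|\Pi|$ and that $\nu^\pm_{rs}=\delta_0$ unless $|r|,|s|\le d$. Let $u_{-j}$ be the $j$th vector in \eqref{eq:cos}, and define $T$ by \eqref{eq:model} with $Z=Z_0+Z_1$. Here $Z_0=\pm\sqrt{a/n}$ with equal probabilities, and $Z_1$ has law $(1-|\Pi|/n)\delta_0+\Pi/n$. Given $\sigma$, the variables $Z_0,Z_1,Y_{rs}$ are independent. For the moment, all expectations include this noise.

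Write $T=X+Y$, where
\[
X=Z_0+\ell_{\fM^{\sgn\sigma}}(\sigma),\qquad\fM^\pm=\sum_{\min(r,s)<0}\Lambda^\pm(r,s)u_ru_s^\tp,\qquad Y=Z_1+\sum_{r,s\in[d]}Y_{rs}\ind(\sigma(s)=r).
\]
We have $\|\fM^\pm\|_\infty\to0$ and $\|\fM^\pm-(\fM^\pm)^\circ\|_{\Fr}\to0$. By \eqref{eq:lin} and Lemma~\ref{lem:local},
\[
\E^\pm X=0,\qquad n\E X^2\to b_\theta,\qquad n\E X^4\to0,\qquad\|\fL_X^\pm-\fM^\pm\|_{\Fr}\to0 .
\]
Also $n\P(Y\in\cdot)\to\rho_\theta$ in total variation on $\R\setminus\{0\}$. Hence $n\E[X^2\ind(Y\ne0)]\to0$ by the Cauchy--Schwarz inequality, and (C2) follows by separating the cases $Y=0$ and $Y\ne0$.

Under $\P^\pm_{rs}$, uniformly in $r,s$, the variable $X$ tends to zero in probability and $Y=Y_{rs}$ with probability $1-O(n^{-1})$. This gives (C3). Moreover,
\[
|h(T)-X-h(Y)|\le2|X|\,\ind(Y\ne0\text{ or }|X|>1),
\]
and the right side has second moment $o(n^{-1})$. This gives (C1). It also gives (C4), because $\fL^\pm_{h(Y)}$ converges in Frobenius norm to $(\Lambda^\pm(r,s))_{r,s>0}$ by Lemma~\ref{lem:local} and \eqref{eq:upgrade}.

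To remove the noise, observe that $T(\sigma)$ and $T(\sigma^{-1})$ have the same law for each fixed $\sigma$. Draw one value $g_n(\sigma)=g_n(\sigma^{-1})$ from this law, independently for each set $\{\sigma,\sigma^{-1}\}$. For bounded $\phi$, the quantity $\E^\pm_{rs}\phi(g_n)$ is an average of $(n-1)!/2$ terms that are independent in groups of size at most two. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely it is within $n^{-2}$ of $\E^\pm_{rs}\phi(T)$ for all $r,s$ and all large $n$. Conditions (C1)--(C4) can be checked with countably many $\phi$ and tolerate errors of this size. So almost every draw has triple $\theta$.

For a general $\theta$, define $\theta_d$ by restricting $\Pi$ to $\{|y|>1/d\}$ and replacing $\nu^\pm_{rs}$ by $\delta_0$ unless $|r|,|s|\le d$. As $d\to\infty$, the limiting measures in (C2) and (C3) for $\theta_d$ converge to those for $\theta$. At a fixed level $d'$, the upper limits in (C3) and (C4) are bounded, uniformly in $d$, by tails of $\sum\int h^2d\nu^\pm_{rs}$ and of $\|\Lambda^\pm\|_{\Fr}$ that vanish as $d'\to\infty$. The vectors $u_r$ do not depend on $d$. A diagonal sequence, with $d=d_n\to\infty$ sufficiently slowly, therefore has triple $\theta$. \qed

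\subsection{Proof of Theorems \ref{thm:sc} and \ref{thm:mp}}

\paragraph{Necessity.}
Suppose that the LSD $\mu$ has compact support and mean zero. Choose $c_n^\pm$ and $g=g_n$ satisfying \eqref{eq:tight} and \eqref{eq:center}. Consider any subsequence as in Theorem~\ref{thm:main}(ii), with triple $\theta$. By Lemma~\ref{lem:large}, $\rho_\theta$ is supported in some $[-K,K]$. Thus $\mu_\theta=\mu_{\theta,K}$ has mean zero, so $c_n^+\to0$ and $\mu=\mu_\theta$.

Let $\Gamma$ be formed from $\Lambda^\pm_{K,1}$ as in \eqref{eq:Lambda}. A cycle of length $k\ge3$ has weight $\tr\Gamma^k$; see \eqref{eq:signs} below. The list $\cH_3$ consists of a triangle, and $\cH_4$ consists of a $4$-cycle, two paths of double edges, and one quadruple edge. So the free cumulants of $\mu$ satisfy
\begin{equation}\label{eq:cum}
\kappa_2=\gamma\Big(b_\theta+\int y^2d\rho_\theta\Big)\ge\gamma\tr\Gamma^2,\qquad\kappa_3=\gamma^2\tr\Gamma^3,\qquad\kappa_4=\gamma\int y^4d\rho_\theta+\gamma^3\tr\Gamma^4,
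\end{equation}
where the inequality is Jensen's.

If $\mu=\SC(\vartheta)$, then $\kappa_4=0$. Hence $\rho_\theta=0$, $\Lambda^\pm=0$, and $b_\theta=\vartheta^2/(4\gamma)$. The conditions of Theorem~\ref{thm:sc} now follow from (C1), (C2), and (C4) along the subsequence. They are invariant under relabeling, so they hold along the whole sequence.

If $\mu=\MP(y,\beta)$, then $\kappa_3^2=\kappa_2\kappa_4>0$. But \eqref{eq:cum} and the Cauchy--Schwarz inequality give
\[
\kappa_3^2\le\gamma^4\tr\Gamma^2\,\tr\Gamma^4\le\kappa_2\kappa_4 .
\]
Equality forces $\rho_\theta=0$, hence $\Gamma=\Lambda$. It also forces $b_\theta=\tr\Lambda^2$, and $\Lambda$ must be a nonzero multiple $\lambda$ of a projection of some finite rank $q$. Comparing $\kappa_2$ and $\kappa_3$ gives $q=\gamma/y$ and $\lambda=\beta/q$. Since $\rho_\theta=0$, the diagonal entries of $\Lambda$ with positive index vanish. Since $\Lambda/\lambda$ is a projection, the corresponding rows vanish as well.

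Put $\fL_0=\frac12(\fL^+_{h(g)}+\fL^-_{h(g)})$ and $\fL_1=\frac12(\fL^+_{h(g)}-\fL^-_{h(g)})$. Let $\fQ_i$ be the spectral projection of $\fL_i$ for the eigenvalues of modulus greater than $|\lambda|/2$; it annihilates the constant vector. By (C4), the two ranks add up to $q$ for large $n$, and $\|\fL_i-\lambda\fQ_i\|_{\op}\to0$. Only negative indices occur in (C4), so $\|\fQ_i\|_\infty\to0$. With $\ell=\lambda(\ell_{\fQ_0}+\sgn\cdot\,\ell_{\fQ_1})$, identity \eqref{eq:lin} yields
\[
n\E\{h(g)-\ell\}^2=n\E h(g)^2-2\lambda\sum_{i=0}^1\langle\fL_i,\fQ_i\rangle+\frac{n}{n-1}q\lambda^2\to0 .
\]
Together with $n\P(|g|>1)\to0$, this is \eqref{eq:mpcond}. The definition of $\fQ_i$ does not involve the subsequence and commutes with relabeling, so these conclusions hold along the whole sequence.

\paragraph{Sufficiency.}
If $n\P(|g|>\delta)\to0$ for all $\delta>0$, then (C3) holds with $\nu_{rs}^\pm=\delta_0$, because $\P^\pm_{rs}\le2n\P$. The conditions of Theorem~\ref{thm:sc} therefore say that $g$ has the triple with $a=\vartheta^2/(4\gamma)$, $\Pi=0$, and all $\nu^\pm_{rs}=\delta_0$. By Proposition~\ref{prop:free}, the limit is $\SC(\vartheta)$.

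Under \eqref{eq:mpcond}, Lemma~\ref{lem:pert} and \eqref{eq:rank} allow us to replace $f_n$ by $\ell$, defined as above with $\lambda=\beta/q$. We have $\E^\pm\ell=0$ and $n\E\ell^2\to q\lambda^2$, and Lemma~\ref{lem:local} gives $n\E\ell^4\to0$. Hence $\ell$ satisfies \eqref{eq:tight} and (C1), and
\[
\|\fL^\pm_{h(\ell)}-\lambda(\fQ_0\pm\fQ_1)\|_{\Fr}\to0.
\]
The rows of $\fQ_i$ tend to zero uniformly in norm. Every triple extracted as in Step~2 thus has $\rho_\theta=0$, $b_\theta=q\lambda^2$, and $\Lambda^\pm(r,s)=0$ for $r>0$. The convergence of traces in Step~3 gives $\tr\Lambda^k=q\lambda^k$ for $k\ge3$. By Proposition~\ref{prop:free}, the free cumulants are $q\gamma^{k-1}\lambda^k=\beta^ky^{k-1}$ for $k\ge2$. \qed

\subsection{Proof of the corollaries}

\paragraph{Corollary \ref{cor:sc}.}
A simple linear rank statistic is a constant plus $\ell_{xy^\tp}$. By \eqref{eq:lin}, the two conditions on $\alpha$ are equivalent to
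\begin{equation}\label{eq:alpha}
\sqrt n\,\E^\pm f_n\to0,\qquad\|\fL^\pm_{f_n}\|_{\op}\to0 .
\end{equation}
By \eqref{eq:lind}, $n\E\{f_n-h(f_n)\}^2\to0$. So \eqref{eq:alpha} implies the conditions of Theorem~\ref{thm:sc} with $c_n^\pm=0$.

Conversely, let $c_n^\pm$ and $g_n$ be given by that theorem. Both $f_n$ and $g_n$ tend to zero in probability, so $c_n^\pm\to0$, and \eqref{eq:lind} gives $n\E\{g_n-h(g_n)\}^2\to0$. Thus \eqref{eq:alpha} holds for $g_n$, and $n\E g_n^2\to1$. Comparison with $n\E f_n^2=1$ yields $\sqrt nc_n^\pm\to0$, which proves \eqref{eq:alpha} for $f_n$.

\paragraph{Corollary \ref{cor:cons}.}
Let $\phi,\psi$ be bounded functions on $[0,1]$ with mean zero. Under the bivariate density $1+t\,\phi\otimes\psi$, the expectation of $T_n$ is a polynomial in $t$. Its derivative at zero is $\E[T_nS]$, where $S$ has the scores $x(r)=\E\phi(U_{(r)})$ and $y(r)=\E\psi(U_{(r)})$, with $U_{(r)}$ the uniform order statistics. The densities of the $U_{(r)}$ are linearly independent, so all scores with zero sum arise in this way. Hence $\alpha(f_n)=0$ whenever all these derivatives vanish. This proves case (ii).

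In case (i), the derivatives vanish for a degenerate kernel. Suppose that one of them is nonzero for a consistent kernel. Add to the density a second term $t'\phi'\otimes\psi'$ of the same form, linearly independent of the first. By the implicit function theorem, the expectation vanishes at some small $(t,t')$ with $t'\ne0$. That law is dependent, contradicting consistency. So $\alpha(f_n)=0$.

If the kernel has order $m$ and $n\ge m+3$, then $\sgn\sigma$ is independent of any $m+1$ values of $\sigma$, and thus $\alpha(\sgn\cdot f_n)=0$. The kernel is bounded, as it takes finitely many values, and it is not almost surely constant. If its first nonzero Hoeffding component has order $d\geq1$, then $\var T_n$ is of exact order $n^{-d}$ and the fourth central moment is $O(n^{-2d})$ \citep[Section~5.2]{Serfling}. This gives \eqref{eq:lind}, and Corollary~\ref{cor:sc} applies.

For the last assertion, take $g_n$ with $F^{\fW(g_n)}\Rightarrow\mu$ and put $b_n=n(1+\|g_n\|_\infty)$. Let $T_n=D_n$ where $|D_n|>n^{-1/4}$, and $T_n=g_n/b_n$ elsewhere. Then $|T_n-D_n|\le n^{-1/4}+n^{-1}$. Since $\E D_n^2=O(n^{-2})$, we have $\P(b_nT_n\ne g_n)=O(n^{-3/2})$, and \eqref{eq:rank} completes the proof.

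\paragraph{Corollary \ref{cor:ex}.}
(i) Let $T_n$ be the length in question. By the convergence of moments in \citet{BDJ}, $\E T_n=O(\sqrt n)$, the variance is of exact order $n^{1/3}$, and \eqref{eq:lind} holds. Deleting the point $(s,r)$ from $\sigma$, given $\sigma(s)=r$, leaves a uniform pattern. So the matrix with entries $\E[T_n\mid\sigma(s)=r]-\E T_{n-1}$ is entrywise nonnegative. Its row and column sums equal $n(\E T_n-\E T_{n-1})$. This is at most $\E T_n$, since at most $T_n$ points lower the length when deleted. The matrix therefore has operator norm $O(\sqrt n)$, and $\alpha(f_n)=O(n^{-1/6})$.

If $t$ is an adjacent transposition, then $|T_n(\sigma t)-T_n(\sigma)|\le1$. For $S$ with $S(\sigma t)=S(\sigma)$, it follows that $|\E[\sgn\cdot\,T_nS]|\le\frac12\E|S|$. Any centered score $y$ is the orthogonal sum of two centered scores, invariant under $(1\,2)$ and $(3\,4)$ respectively. Hence $\alpha(\sgn\cdot f_n)=O(n^{-1/6})$, and Corollary~\ref{cor:sc} applies.

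(ii) Here $f_n=\ell_{\fM}$ with $\fM(r,s)=-3|r-s|/(n^2-1)$, and $n\E f_n^4\to0$ by Lemma~\ref{lem:local}. The doubly centered version of $-3|x-y|$ on $[0,1]^2$ is $\sum_{j\ge1}12(\pi j)^{-2}\cos(\pi jx)\cos(\pi jy)$; compare \citet[Proposition~2.1]{DHY26}. With the vectors \eqref{eq:cos}, $f_n$ has the triple whose only nonzero data are $\Lambda^\pm(-j,-j)=6/(\pi j)^2$. Now apply Proposition~\ref{prop:free}.

(iii) By Lemma~\ref{lem:local} and \eqref{eq:upgrade}, $\|\fL^\pm_{f_n}\|_{\Fr}\to0$. The triple has $a=0$, $\Pi=c\delta_1$, and all $\nu^\pm_{rs}=\delta_0$. In \eqref{eq:mu}, only those $H$ whose underlying simple graph is a tree survive, each with weight $(c\gamma)^{|V|-1}$. These are the limiting moments for the Erd\H{o}s--R\'enyi graph \citep{KSV}.

(iv) This is \eqref{eq:model} without noise, and the only nonzero data are $\Lambda^\pm(1,-1)=\Lambda^\pm(-1,1)=1$. All weights are nonnegative. In the $2k$-cycle, keep the even positions as singletons and partition the odd positions arbitrarily. Labeling the former by $-1$ and the latter by $1$ shows that every block has weight at least one. The $2k$th moment is thus at least $\min(\gamma,1)^{2k}$ times the $k$th Bell number, which grows faster than any exponential. \qed

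\section{Proof of auxiliary results}

\subsection{Proof of the propositions}

\subsubsection{Proof of Proposition \ref{prop:free}}

Under the hypotheses, a block with a vertex of degree greater than two has weight zero. A double edge has weight $b_\theta$. Let $\Lambda_0,\Lambda_1$ be the two summands in \eqref{eq:Lambda}. A cycle of length $k\ge3$ has weight
\begin{equation}\label{eq:signs}
\E_\eps\tr\prod_{u=1}^k(\Lambda_0+\eps_u\eps_{u+1}\Lambda_1)=\tr\Lambda_0^k+\tr\Lambda_1^k=\tr\Lambda^k,\qquad\eps_{k+1}:=\eps_1 .
\end{equation}
Grouping the $k$ edges by blocks is the standard bijection between the members of $\cH_k$ whose blocks are all cycles or double edges and the noncrossing partitions of $[k]$ without singletons. So \eqref{eq:mu} is the free moment--cumulant formula \citep{NS} with the stated cumulants. \qed

\subsubsection{Proof of Proposition \ref{prop:graph}}

The law of the $\sigma_u$ and the integrand of $\tau(H)$ are invariant under a common right multiplication. Conditioning on the variable at a cut vertex therefore shows that $\tau(H)=\prod_B\tau(B)$. Each block again has even degrees, since the edges of $H$ decompose into cycles, and $\tau(B)=\omega(B)$ when $B$ has two vertices. We may thus assume that $H$ is a block with $k:=|V|\ge3$ vertices. All its edge cuts have positive even size. Steps~1--3 treat the case where $H$ is $4$-edge-connected, and Step~4 reduces the general case to it.

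Let $\cS$ be the set of $t\in[n]$ for which the $t$th row or column of some $\fL_{F_{uv}}$ or $\fL_{f_e^2}$ has norm greater than $1/\log n$. By \eqref{eq:lin}, $|\cS|\le C\log^2n$.

\paragraph{Step 1: every edge must match two ranks in $\cS$.}
Fix $\delta>0$ and an edge $e_0$. By Lemma~\ref{lem:trees}, $H$ has two edge-disjoint spanning trees that avoid $e_0$. Bound the factors outside the trees by their suprema, and apply the Cauchy--Schwarz inequality to the two trees. By independence along each tree,
\begin{equation}\label{eq:twotrees}
n^{k-1}\,\E\Big[\ind(|f_{e_0}|\le\delta)\prod_e|f_e|\Big]\le C\delta,
\end{equation}
with $C$ independent of $\delta$.

Put $A_e=\{\sigma:|f_e(\sigma)|>\delta\}$ and $A_e'=\{\sigma\in A_e:\sigma(\cS)\cap\cS=\emptyset\}$. Their indicators are sparse. The probability $\P(A_e'\mid\sigma(s)=r)$ is zero if $r,s\in\cS$. Otherwise it is at most $\delta^{-2}(1/\log n+\E f_e^2)$, by Markov's inequality. Lemma~\ref{lem:local} and \eqref{eq:upgrade} give
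\[
\|\fL_{\ind_{A_e'}}\|_{\Fr}\to0 .
\]
The edge $e_0$ lies on a cycle of length at least three. Extend this cycle to a connected spanning subgraph with no other cycle. Place $\ind_{A'_{e_0}}$ on $e_0$ and $\ind_{A_e}$ on the other edges $e$ of this subgraph. Each edge off the cycle contributes a factor $n\P(A_e)=O(1)$ to its value of $\tau$. By Lemma~\ref{lem:sp}, the cycle contributes $\langle\fL_{\ind_{A'_{e_0}}},\fM\rangle+o(1)=o(1)$, where $\fM$ is a product of matrices with bounded Frobenius norms. Hence the event that all $A_e$ occur and $A'_{e_0}$ occurs has probability $o(n^{1-k})$.

Let $\mathcal E$ be the event that for each adjacent pair $uv$ there is $i_{uv}\in[n]$ with $\sigma_u(i_{uv}),\sigma_v(i_{uv})\in\cS$. If all $A_e$ occur and no $A_e'$ occurs, then $\mathcal E$ occurs. Summing over $e_0$, using \eqref{eq:twotrees}, and letting $\delta\to0$ after $n\to\infty$, we obtain
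\begin{equation}\label{eq:offE}
n^{k-1}\,\E\Big[\ind_{\mathcal E^c}\prod_e|f_e|\Big]\to0 .
\end{equation}

\paragraph{Step 2: all matches come from one observation.}
Let $\mathcal E'\subset\mathcal E$ be the event that the $i_{uv}$ can be chosen not all equal. Consider such a choice, with $q\ge2$ distinct values. Form the simple bipartite graph that joins each value $i_{uv}$ to $u$ and to $v$. It is connected and has $k+q$ vertices. If it were a tree, some $u\in V$ would be joined to two values and would be a cut vertex of $H$. So it has $N\ge k+q$ edges. For each of the finitely many patterns of equalities among the $i_{uv}$, a union bound gives probability at most $n^q(|\cS|/n)^N$. Therefore
\[
\P(\mathcal E')\le(\log n)^Cn^{-k}.
\]
Let $N_0$ be the number of $i$ with $\sigma_u(i)\in\cS$ for all $u$. Then $N_0\le|\cS|$, and $N_0=\ind_{\mathcal E}$ outside $\mathcal E'$. By \eqref{eq:offE}, inserting the factor $N_0$ in the expectation changes $\tau(H)$ by $o(1)$. For given $i$ and $r\in\cS^V$, the event $\{\sigma_u(i)=r_u\text{ for all }u\}$ has probability $n^{-k}$, and all $n$ values of $i$ contribute equally. Thus
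\begin{equation}\label{eq:common}
\tau(H)=\sum_{r\in\cS^V}\E\Big[\prod_{uv}F_{uv}(\sigma_u\sigma_v^{-1})\ \Big|\ \sigma_u(n)=r_u\text{ for all }u\Big]+o(1).
\end{equation}

\paragraph{Step 3: factorization.}
Under the conditioning in \eqref{eq:common}, $\sigma_u=t_u\pi_u$, where $t_u\in\cA_n$ is fixed with $t_u(n)=r_u$, and the $\pi_u$ are independent and uniform on $\cA_{n-1}$. The function $G_{uv}(\pi)=F_{uv}(t_u\pi t_v^{-1})$ on $\cA_{n-1}$ is bounded, and its mean is $\fL_{F_{uv}}(r_u,r_v)+O(n^{-1})$.

Replace the factors $G_{uv}(\pi_u\pi_v^{-1})$ by their means, one at a time. When all variables except $\pi_u,\pi_v$ are fixed, the product of the other factors has the form $x(\pi_u)y(\pi_v)$ with $x,y$ bounded. The error of one replacement is then $\E[x\cdot\{(G_{uv}-\E G_{uv})*y\}]$, which is $O(n^{-1/2})$ by Lemma~\ref{lem:quasi}. The sum \eqref{eq:common} has at most $(\log n)^C$ terms, so
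\[
\tau(H)=\sum_{r\in\cS^V}\prod_{uv}\fL_{F_{uv}}(r_u,r_v)+o(1).
\]
Every vertex $u$ has degree at least four. So either it has at least three neighbors, or it lies on a multiple edge $uv$, in which case $\fL_{F_{uv}}$ is localized. By Lemma~\ref{lem:contract}, applied to the underlying simple graph, the terms of $\omega(H)$ with $r_u\notin\cS$ sum to $o(1)$. This proves $\tau(H)=\omega(H)+o(1)$ when $H$ is $4$-edge-connected.

\paragraph{Step 4: cuts of size two.}
We use induction on the number of edges. Suppose that $H$ has a cut of size two, and let $U$ be a smallest vertex set with exactly two edges leaving it. Then $|V\setminus U|\ge2$. As $H$ has no cut vertex, the two edges have distinct endpoints $x,y$ outside $U$.

Suppose that $|U|=1$. Integrating out the vertex of $U$ replaces the two edges by one edge $xy$ carrying a function $\psi=nf*g$. This gives a block $H'$ with even degrees, fewer edges, and $\tau(H')=\tau(H)$. By Lemma~\ref{lem:sp}(i), $\psi$ is admissible and $\fL_\psi=\fL_f\fL_g$. If $x,y$ are not adjacent in $H$, then $\omega(H')=\omega(H)$. If they are, Lemma~\ref{lem:sp}(ii) applied to $F_{xy}$ and $\psi$ gives $\omega(H')=\omega(H)+o(1)$. Here we use its first conclusion when $k=3$, and its second conclusion with \eqref{eq:contract} when $k>3$. The induction hypothesis for $H'$ finishes this case.

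Suppose that $|U|\ge2$. The endpoints $x',y'$ of the two edges in $U$ are then also distinct. Let $H_U$ be the subgraph induced on $U$, and let $H_U^+$ be $H_U$ with an extra edge $x'y'$. This is a block with even degrees. Each of its cuts has a side containing at most one of $x',y'$, and that side has the same number of outgoing edges in $H$. By the minimality of $U$, the graph $H_U^+$ is $4$-edge-connected. Define
\begin{align*}
\varphi(\sigma_{x'}\sigma_{y'}^{-1})&:=n^{|U|-2}\,\E\Big[\prod_{e\in H_U}f_e\ \Big|\ \sigma_{x'},\sigma_{y'}\Big],\\
\Phi(s,t)&:=\sum_{r\in[n]^U:\ r_{x'}=s,\ r_{y'}=t}\ \prod_{uv\in H_U}\fL_{F_{uv}}(r_u,r_v).
\end{align*}
We claim that
\begin{equation}\label{eq:claim}
\varphi\text{ is sparse}\qquad\text{and}\qquad\|\fL_\varphi-\Phi\|_{\Fr}\to0 .
\end{equation}
Granting this, replace $H_U$ by a single edge $x'y'$ carrying $\varphi$. The new block $H'$ has even degrees and fewer edges. It satisfies $\tau(H')=\tau(H)$ and, by \eqref{eq:contract}, $\omega(H')=\omega(H)+o(1)$. This completes the induction.

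If $|U|=2$, then $\varphi=F_{x'y'}$ is a product of at least three admissible functions, and \eqref{eq:claim} is immediate. Let $|U|\ge3$. By Lemma~\ref{lem:trees}, $H_U$ has two edge-disjoint spanning trees, and the argument for \eqref{eq:twotrees} gives $n\E|\varphi|=O(1)$. Merging $x'$ and $y'$ in $H_U^+$ preserves $4$-edge-connectivity. So $H_U$ also has two edge-disjoint forests with $|U|-2$ edges each, neither of which connects $x'$ to $y'$. The same argument, given $\sigma_{x'}$ and $\sigma_{y'}$, yields $\|\varphi\|_\infty=O(1)$. Thus $\varphi$ is sparse, and $\fL_\varphi$ is localized.

Next we show that $\Phi$ is localized. The number $\langle\Phi,\fD\rangle$ is a sum as in Lemma~\ref{lem:contract}, over the simple graph underlying $H_U$ with an extra edge carrying $\fD$. In particular $\|\Phi\|_{\Fr}=O(1)$. Let $\|\fD\|_{\Fr}=O(1)$ and $\|\fD\|_\infty\le\eta^4$, where $\eta=\eta_n\to0$. Let $\cS'$ be the set of indices at which a row or column of some $\fL_{F_{uv}}$ has norm greater than $\eta$, so that $|\cS'|\le C\eta^{-2}$. Each of $x',y'$ has degree at least three in $H_U$. It therefore has two neighbors there, besides the extra edge, or lies on a multiple edge. By Lemma~\ref{lem:contract}, we may restrict $r_{x'}$ and $r_{y'}$ to $\cS'$ at a cost $o(1)$. What remains is at most $\|\Phi\|_{\Fr}|\cS'|\eta^4\to0$.

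Finally, let $s=s_n$ and $t=t_n$ be arbitrary, and let the extra edge of $H_U^+$ carry $\chi(\sigma)=\ind(\sigma(t)=s)$. This function is admissible and $\chi^\sharp=0$. The matrix $\fL_\chi$ is within $O(n^{-1/2})$, in Frobenius norm, of the matrix with a single entry $1$ at $(s,t)$. By Steps~1--3 and Lemma~\ref{lem:sp}(ii),
\[
\fL_\varphi(s,t)+\E\varphi=n\E[\varphi\chi]=\tau(H_U^+)=\langle\Phi,\fL_\chi\rangle+o(1)=\Phi(s,t)+o(1).
\]
Hence $\|\fL_\varphi-\Phi\|_\infty\to0$, and \eqref{eq:upgrade} proves \eqref{eq:claim}. \qed

\subsubsection{Proof of Proposition \ref{prop:moment}}

Expand the trace and group the index sequences by their pattern of equalities. The graph $H\in\cH_k$, with vertex set $V$, contributes
\[
(p-1)\cdots(p-|V|+1)\ \E\prod_{uv}g(R_uR_v^{-1})^{m_{uv}} .
\]
Condition on the signs $\eps_u=\sgn R_u$. Then $R_u=t_u\sigma_u$, where $t_u$ is the identity or $(1\,2)$ according to $\eps_u$, and the $\sigma_u$ are independent and uniform on $\cA_n$. The functions $\sigma\mapsto g(t_u\sigma t_v^{-1})$ are admissible, and
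\[
\fL_{F_{uv}}(r,s)=\fL^{\eps_u\eps_v}_{g^{m_{uv}}}(t_u(r),t_v(s)).
\]
Apply Proposition~\ref{prop:graph} and substitute $r_u\mapsto t_u(r_u)$. The families of products $\eps_u\eps_v$ in different blocks are independent, and $|V|-1=\sum_B(|V(B)|-1)$. Averaging over the signs gives the formula. \qed

\subsection{Proof of the auxiliary lemmas}

\subsubsection{Proof of Lemma \ref{lem:contract}}

For two or more vectors $x_i$ we have $\sum_t\prod_i|x_i(t)|\le\prod_i\|x_i\|$. Fix $r_u$, and use this inequality to sum over the other labels one at a time. This gives the first bound in \eqref{eq:contract}, and one more application gives the second. If $u$ has degree at least three, bound the factor of $e$ by its maximum over $J$, and apply the inequality to the remaining factors. If $\fM_e$ is localized, let $\fD$ be its restriction to the rows in $J$. Then $\|\fD\|_{\Fr}^2=\langle\fM_e,\fD\rangle\to0$, and we apply \eqref{eq:contract} with $\fD$ in place of $\fM_e$. \qed

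\subsubsection{Proof of Lemma \ref{lem:local}}

Since $\|\fM^\circ\|_\infty\le4\|\fM\|_\infty$ and $\|\fM^\circ\|_{\Fr}\le\|\fM\|_{\Fr}$, we may assume that $\fM=\fM^\circ$. Expand $\ell_{\fM}^4$ according to the equalities among its four summation indices. A pattern with $j$ classes of sizes $m_1,\ldots,m_j$ contributes
\[
\frac{1}{n(n-1)\cdots(n-j+1)}\sum\prod_{i=1}^j\fM(r_i,s_i)^{m_i},
\]
where the $r_i$ are distinct and the $s_i$ are distinct. For $j=1$ this is at most $n^{-1}\|\fM\|_\infty^2\|\fM\|_{\Fr}^2$. For $j\ge2$, inclusion--exclusion turns the sum into a bounded number of unrestricted sums over bipartite multigraphs with four edges. Such a sum vanishes if some vertex has degree one, and otherwise it is at most $\|\fM\|_{\Fr}^4$ in modulus by \eqref{eq:contract}. This proves the moment bound. For sparse $f$, H\"older's inequality and \eqref{eq:lin} give
\[
|\langle\fL_f,\fD\rangle|\le n(\E|f|^{4/3})^{3/4}(\E\ell_{\fD}^4)^{1/4}\le C(n\E\ell_{\fD}^4)^{1/4},
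\]
which tends to zero if $\|\fD\|_{\Fr}=O(1)$ and $\|\fD\|_\infty\to0$. \qed

\subsubsection{Proof of Lemma \ref{lem:sp}}

(i) We have $\|\psi\|_\infty\le n(\E f^2\,\E g^2)^{1/2}=O(1)$ and $\E\psi=n\E f\,\E g=O(n^{-1})$. By Lemma~\ref{lem:quasi}, $\var\psi=O(n^{-1})$. The functions $\ell_{\fM}$ form the isotypic component of the standard representation, and convolution preserves isotypic components. So $\psi^\sharp=nf^\sharp*g$, and Lemma~\ref{lem:quasi} gives $\E(\psi^\sharp)^2=O(n^{-2})$.

Let $\mathbf P_\sigma(r,s)=\ind(\sigma(s)=r)$, and let $\mathbf J$ be the all-ones matrix. Then $n\E[f\mathbf P_\sigma]=\fL_f+(\E f)\mathbf J$. As $\sigma\mapsto\mathbf P_\sigma$ is multiplicative,
\[
\fL_\psi+(\E\psi)\mathbf J=\{\fL_f+(\E f)\mathbf J\}\{\fL_g+(\E g)\mathbf J\}=\fL_f\fL_g+(\E\psi)\mathbf J .
\]

(ii) By orthogonality,
\[
n\E[fg]=n\E f\,\E g+\frac{n-1}n\langle\fL_f,\fL_g\rangle+n\E[f^\sharp g^\sharp],
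\]
which gives the first claim. Given $\sigma(s)=r$, the function $\ell_{\fL_g}$ is a constant plus a linear statistic of the other $n-1$ values of $\sigma$. Therefore
\[
\var\{g\mid\sigma(s)=r\}\le\frac{2\|\fL_g\|_{\Fr}^2}{n-2}+2n\E(g^\sharp)^2\to0,
\]
uniformly in $r,s$. Since $f$ is bounded, the conditional covariance of $f$ and $g$ tends to zero uniformly. The means of $f$, $g$, and $fg$ are $O(n^{-1})$, so $\|\fL_{fg}-\fL_f\circ\fL_g\|_\infty\to0$. The matrix $\fL_{fg}$ is localized by Lemma~\ref{lem:local}. The entries of $\fL_f\circ\fL_g$ have bounded absolute sum, so it is localized too. Now apply \eqref{eq:upgrade}. \qed

\subsubsection{Proof of Lemma \ref{lem:large}}

Let $q=\lfloor\delta n\rfloor$ with $\delta=\min\{\gamma/2,1/(10A)\}$, and put $\eta=\P(|g|>K)\le A/n$. We work in the upper left $q\times q$ corner of $\fW(g)$. Call a pair $\{j,k\}$ {\it isolated} if its entry exceeds $K$ in modulus and all other entries in rows $j$ and $k$ of the corner have modulus at most one. Isolated pairs are disjoint. By independence along paths, their number $N$ satisfies
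\[
\E N\ge\binom q2\eta\Big(1-\frac{2qA}n\Big)\ge\frac{q^2\eta}3 .
\]
The principal submatrix on the union of these pairs is $\fA+\fB$, where $\fA$ holds the entries of the isolated pairs. The matrix $\fA$ has $N$ eigenvalues above $K$ and $N$ below $-K$. Each nonzero entry of $\fB$ has modulus at most one, and it is the middle edge of a path of three edges whose outer entries exceed $K$ in modulus. Hence
\[
\E\|\fB\|_{\Fr}^2\le q^4\eta^2\,\frac An\le\frac{q^2\eta}{100}.
\]
At most $4\|\fB\|_{\Fr}^2$ eigenvalues of $\fB$ exceed $1/2$ in modulus. By Weyl's inequalities and interlacing, $\fW(g)$ has at least $N-4\|\fB\|_{\Fr}^2$ eigenvalues in each of the two half-lines. The expectation of this bound is at least $q^2\eta/4$, and division by $p$ proves the lemma. \qed

\section{Appendix}

\begin{lem}[{\citealp[Theorem~A.43 and Corollary~A.41]{BS}}]\label{lem:pert}
For symmetric $p\times p$ matrices $\fA$ and $\fB$, the Kolmogorov distance between $F^{\fA}$ and $F^{\fB}$ is at most $\operatorname{rank}(\fA-\fB)/p$, and the cube of their L\'evy distance is at most $\|\fA-\fB\|_{\Fr}^2/p$.
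\end{lem}

\begin{lem}[\citealp{Gowers,BNP,Rasala}]\label{lem:quasi}
Let $f,g$ be real functions on a finite group. If $f$ lies in the sum of the isotypic components of irreducible representations of dimension at least $D$, then $\E(f*g)^2\le D^{-1}\E f^2\,\E g^2$. For large $n$, every irreducible representation of $\cA_n$, other than the trivial one and the standard one of dimension $n-1$, has dimension at least $n(n-3)/4$.
\end{lem}

Rasala's result is that, for $n\ge9$, the only irreducible representations of $\cP_n$ of dimension less than $n(n-3)/2$ are the trivial and standard ones and their products with the sign. On restriction to $\cA_n$, an irreducible representation remains irreducible or splits into two of equal dimension, which gives the form stated above.

\begin{lem}[\citealp{NW,Tutte}]\label{lem:trees}
A multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $j$ classes has at least $2(j-1)$ edges between classes. In particular, a $4$-edge-connected multigraph has two such trees even after any one edge is deleted.
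\end{lem}

\end{document}
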